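# A Short Proof of the Convergence Rate of Cooperative SGD With Nonrandom Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Abbas, Shabbir, and Koutsoukos bound the expected optimality gap of cooperative stochastic gradient descent (SGD) by $\nu/(\gamma+i)$ when every normal agent aggregates inside the convex hull of its normal neighbors' estimates. They assume a smooth, strongly convex objective, moment bounds on the gradients, and suitable stepsizes $\beta/(\gamma+i)$. Under these assumptions, we prove their bound by showing that one convex set, which shrinks with the stepsize, contains all normal states. As the original proof implicitly does, we take the aggregation weights to be nonrandom and $\nu$ to be common to all agents. Counterexamples show that the statement is false if either convention is dropped. In particular, the centerpoint rule can fail to converge to the optimum. We show that a damped centerpoint rule attains the $O(1/i)$ rate, with a larger constant and the original bound on the number of Byzantine neighbors.**

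***Index Terms*—Byzantine attacks, centerpoint, distributed learning, invariant sets, stochastic gradient descent.**

## I. Introduction

Robots that learn a common model can share their estimates, but each shared estimate gives an adversary an opportunity to interfere. Li et al. [1] study a natural defense, in which every normal agent moves to a convex combination of its normal neighbors' estimates. Their main result [1, Th. 1] bounds the expected optimality gap at time $i$ by $\nu/(\gamma+i)$. The proof derives a lemma on one SGD step, combines it with Jensen's inequality to obtain a weighted system of recursions, and estimates that system for the stepsizes $\alpha_i=\beta/(\gamma+i)$.

The proof in this article starts from the observation that the bound is a constant multiple $R\alpha_i$ of the stepsize. The random vectors whose expected gap is at most $R\alpha_i$ form a convex set, so aggregation cannot leave it. What remains is one chain of inequalities for one agent.

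The statement in [1] needs care. Read literally, it allows the weights to depend on the samples, and its constant involves only the initial gap of the agent in question. *In that generality the statement is false, and we do not prove it.* The proof in [1] takes the weights outside the expectation and uses one constant for all agents. We prove the theorem with those two conventions and no further restriction.

The article contains three results, all under the convexity, smoothness, moment, and stepsize assumptions of [1].

1) For nonrandom weights and a common constant $\nu$, we give a short, self-contained proof of [1, Th. 1], with no loss in $\nu$.
2) For sample-dependent weights, the same argument gives an $O(1/i)$ bound if the move toward the aggregate is damped in proportion to the stepsize. This covers centerpoints under the Byzantine bound of [1].
3) Two examples show that neither convention can be dropped. The first also disproves the convergence claim for undamped centerpoints [1, Prop. 2].

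After reviewing earlier work in Section II and the model in Section III, we prove the main theorem in Section IV. Section V treats centerpoints, Section VI gives the counterexamples, and Section VII concludes.

## II. Related Work

*Convergence of SGD:* The proof in [1] is the only earlier proof of this theorem known to us. It adapts the single-agent analysis of Bottou, Curtis, and Nocedal [2, Ths. 4.6 and 4.7]. The first two lines of our chain (9) are their descent estimate, which rests on Polyak's gradient inequality [3]. We derive both in place and claim neither as new. Bounding the error by a multiple of the stepsize is also classical in stochastic approximation [4]. Our simplification is to dispense with the coupled recursions and with the calculation for the explicit stepsize schedule.

*Invariance Under Aggregation:* That averaging preserves convex sets is a standard tool in consensus theory [5]. Kuwaranancharoen and Sundaram [6] use a related contraction property to analyze resilient optimization with exact gradients. We apply the principle to a set of random vectors.

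*Robust Aggregation With Noise:* Karimireddy, He, and Jaggi [7] showed that median-type rules can fail under gradient noise because small biases accumulate. Our first counterexample is an instance of this phenomenon within the hypotheses of [1]. The damped rule combines two existing ideas: scaling the neighbors' influence by the stepsize, as in [8], and blending an agent's own estimate with a robust aggregate, as in [9]. The convex hull property of centerpoints is from [10], [11].

## III. Problem Formulation

### A. Objective

Let $\mathcal N$ be the finite set of normal agents. Agent $k\in\mathcal N$ has $n_k$ neighbors, counting itself, and $\mathcal N_k^+$ denotes the normal ones. The others are Byzantine and may send anything. The normal agents minimize
$$F(\theta)=\frac1{|\mathcal N|}\sum_{k\in\mathcal N}\mathbb E[\ell_k(\theta;\xi_k)],\qquad \theta\in\mathbb R^d.$$

*Assumption 1:* $F$ is differentiable and $c$-strongly convex, with $c>0$.

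*Assumption 2:* $\nabla F$ is $L$-Lipschitz.

Let $\theta^*$ be the minimizer, and subtract a constant so that $F(\theta^*)=0$. For all $x$ and $h$,
$$\frac c2\|h\|^2\le F(x+h)-F(x)-\nabla F(x)^\top h\le\frac L2\|h\|^2. \tag{1}$$
The left inequality is the definition of strong convexity. The right one holds because the middle term equals $\int_0^1(\nabla F(x+th)-\nabla F(x))^\top h\,dt$. In particular, $c\le L$.

### B. Cooperative SGD

In round $i\ge0$, each normal agent draws a sample $\xi_k^i$, computes $g_{k,i}=\nabla\ell_k(\theta_{k,i};\xi_k^i)$, and sends its neighbors the estimate
$$\hat\theta_{k,i+1}=\theta_{k,i}-\alpha_i g_{k,i}. \tag{2}$$
It then aggregates the estimates it holds into a new state $\theta_{k,i+1}$. Write $u_{k,i}=\nabla F(\theta_{k,i})$, and let $\mathbb E_i$ denote expectation conditional on the history before round $i$.

*Assumption 3:* There are constants $\mu_g\ge\mu>0$ and $M_k,V_k\ge0$ such that, for every $k\in\mathcal N$ and every $i$, the vectors $g=g_{k,i}$ and $u=u_{k,i}$ satisfy
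$$u^\top\mathbb E_i g\ge\mu\|u\|^2,\qquad \|\mathbb E_i g\|\le\mu_g\|u\|,\qquad \mathbb E_i\|g\|^2-\|\mathbb E_i g\|^2\le M_k+V_k\|u\|^2.$$

The additional bound on $F(\theta_{k,i})$ assumed in [1] is not needed. With $M=\max_kM_k$ and $G=\mu_g^2+\max_kV_k\ge\mu^2$, Assumption 3 gives
$$u^\top\mathbb E_i g\ge\mu\|u\|^2,\qquad \mathbb E_i\|g\|^2\le M+G\|u\|^2. \tag{3}$$

The expected optimality gap is $\Delta_{k,i}=\mathbb E F(\theta_{k,i})$, and we take every $\Delta_{k,1}$ to be finite. Following [1], *resilient convergence* means that $\mathbb E\|\theta_{k,i}-\theta^*\|^2\to0$ for all $k\in\mathcal N$.

## IV. Convergence of Distributed Learning

### A. Convex Hull Condition and Main Theorem

The condition of [1] on the aggregation step is that, for all $k\in\mathcal N$ and $i\ge1$,
$$\theta_{k,i}=\sum_{l\in\mathcal N_k^+}a_{lk}(i)\hat\theta_{l,i},\qquad a_{lk}(i)\ge0,\qquad\sum_{l\in\mathcal N_k^+}a_{lk}(i)=1. \tag{4}$$

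*Theorem 1:* Let Assumptions 1–3 hold, let (4) hold with nonrandom weights, and let
$$\alpha_i=\frac{\beta}{\gamma+i},\qquad\beta>\frac1{c\mu},\qquad\gamma>0,\qquad\alpha_1\le\frac{\mu}{LG}. \tag{5}$$
Then, for all $k\in\mathcal N$ and $i\ge1$,
$$\Delta_{k,i}\le\frac{\nu}{\gamma+i}, \tag{6}$$
where
$$\nu=\max\left\{\frac{\beta^2LM}{2(\beta c\mu-1)},\ (\gamma+1)\max_{l\in\mathcal N}\Delta_{l,1}\right\}. \tag{7}$$

*Proof:* Put $R=\nu/\beta$. By (5) and (7), for $i\ge1$,
$$c\mu\alpha_i\le\frac{c\mu^2}{LG}\le1,\qquad \frac{LM}2\le\Big(c\mu-\frac1\beta\Big)R,\qquad \alpha_i-\alpha_{i+1}=\frac{\alpha_i\alpha_{i+1}}\beta\le\frac{\alpha_i^2}\beta. \tag{8}$$

Let $K_i$ be the set of random vectors $X$ with $\mathbb EF(X)\le R\alpha_i$. The claim is that every $\theta_{k,i}$ lies in $K_i$, which holds for $i=1$ by (7). Since $F$ is convex, so is $K_{i+1}$, and aggregation cannot leave it. Hence it suffices to show that $\theta_{k,i}\in K_i$ implies $\hat\theta_{k,i+1}\in K_{i+1}$.

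Write $x,g,u,\alpha$ for $\theta_{k,i},g_{k,i},u_{k,i},\alpha_i$. Taking $h=\theta^*-x$ in (1) gives $F(x)\le-u^\top h-\frac c2\|h\|^2\le\|u\|^2/(2c)$. Taking $h=-\alpha g$ in (1) and using (3) gives
$$
\begin{aligned}
\mathbb EF(x-\alpha g)
&\le\mathbb E\Big[F(x)-\mu\alpha\|u\|^2+\tfrac12L\alpha^2\big(M+G\|u\|^2\big)\Big]\\
&\le(1-c\mu\alpha)\,\mathbb EF(x)+\tfrac12LM\alpha^2\\
&\le(1-c\mu\alpha)R\alpha+(c\mu-1/\beta)R\alpha^2\\
&=R(\alpha-\alpha^2/\beta)\le R\alpha_{i+1}.
\end{aligned}\tag{9}
$$
The second line uses $LG\alpha\le\mu$ and $\|u\|^2\ge2cF(x)$. The last two use $x\in K_i$ and (8). □

*Proposition 1:* Under the hypotheses of Theorem 1, resilient convergence holds, with
$$\mathbb E\|\theta_{k,i}-\theta^*\|^2\le\frac{2\nu}{c(\gamma+i)}.$$

*Proof:* At $x=\theta^*$, (1) gives $\frac c2\|\theta-\theta^*\|^2\le F(\theta)$ for every $\theta$. Now apply (6). □

### B. Scope of the Argument

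*Remark 1 (Other stepsizes):* The proof needs only $0<\alpha_i\le\mu/(LG)$ and $\alpha_{i+1}\ge\alpha_i-\alpha_i^2/\beta$, where $0\le1/\beta<c\mu$. If (5) is replaced by any such nonrandom schedule, then $\Delta_{k,i}\le R\alpha_i$ with
$$R=\max\left\{\frac{LM}{2(c\mu-1/\beta)},\ \frac{\max_l\Delta_{l,1}}{\alpha_1}\right\}.$$
Constant stepsizes are the case $1/\beta=0$.

*Remark 2 (Independent weights):* Theorem 1 also holds for random weights if each $a_{lk}(i)$ is independent of $\hat\theta_{l,i}$. In that case
$$\mathbb EF(\theta_{k,i})\le\sum_{l\in\mathcal N_k^+}\mathbb E[a_{lk}(i)]\,\mathbb EF(\hat\theta_{l,i}),$$
so aggregation still preserves $K_i$.

## V. Aggregation With Sample-Dependent Weights

### A. Centerpoints

*Definition 1:* A *centerpoint* of $n$ points in $\mathbb R^d$, counted with multiplicity, is a point $z$ such that every closed half-space containing $z$ contains at least $\lceil n/(d+1)\rceil$ of them.

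By Rado's theorem [12], a centerpoint always exists. We include the proof of the following fact from [10], [11].

*Lemma 1:* If a normal agent $k$ has at most $\lceil n_k/(d+1)\rceil-1$ Byzantine neighbors, then every centerpoint of the $n_k$ estimates it holds lies in the convex hull of the normal ones.

*Proof:* A point outside that hull lies in a closed half-space disjoint from the hull. This half-space contains only Byzantine estimates, hence fewer than $\lceil n_k/(d+1)\rceil$ estimates. □

### B. Damped Aggregation

Under this bound a centerpoint satisfies (4), but its weights depend on the samples, so Theorem 1 does not apply. Section VI-A shows that convergence can indeed fail. Damping restores it.

*Proposition 2:* Let Assumptions 1–3 and (5) hold, and fix $0<\rho<c\mu-1/\beta$. For $i\ge1$, let $z_{k,i+1}$ be any random point of the convex hull of $\{\hat\theta_{l,i+1}:l\in\mathcal N_k^+\}$, such as a centerpoint under the hypothesis of Lemma 1. Suppose that every normal agent sets
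$$\theta_{k,i+1}=(1-\lambda_{k,i})\hat\theta_{k,i+1}+\lambda_{k,i}z_{k,i+1},\qquad\lambda_{k,i}=\frac{\rho\alpha_i}{n_k}.$$
Then $\Delta_{k,i}\le\nu_\rho/(\gamma+i)$ for all $k\in\mathcal N$ and $i\ge1$, where $\nu_\rho$ is (7) with $c\mu$ replaced by $c\mu-\rho$. In particular, resilient convergence holds.

*Proof:* Put $R=\nu_\rho/\beta$ and $s=\rho+1/\beta$, so that $LM/2\le(c\mu-s)R$. Assume that $\Delta_{l,i}\le R\alpha_i$ for all $l\in\mathcal N$, as is true for $i=1$. The first three lines of (9), with $s$ in place of $1/\beta$, give
$$\mathbb EF(\hat\theta_{l,i+1})\le R\alpha_i(1-s\alpha_i)\qquad\text{for all }l\in\mathcal N.$$
Since $F$ is convex and nonnegative, $F(z_{k,i+1})\le\sum_{l\in\mathcal N_k^+}F(\hat\theta_{l,i+1})$ for every realization. This sum has at most $n_k$ terms. Also $0\le\lambda_{k,i}\le c\mu\alpha_i\le1$. Convexity therefore gives
$$
\begin{aligned}
\Delta_{k,i+1}&\le(1-\lambda_{k,i}+n_k\lambda_{k,i})\,R\alpha_i(1-s\alpha_i)\\
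&\le R\alpha_i(1+\rho\alpha_i)(1-s\alpha_i)\le R\alpha_i(1-\alpha_i/\beta)\le R\alpha_{i+1}.
\end{aligned}
$$
This completes the induction. Resilient convergence follows as in Proposition 1. □

## VI. Counterexamples

Both examples have $d=1$, $F(\theta)=\theta^2/2$, $c=L=\mu=\mu_g=G=1$, and $V_k=0$. Their states are bounded, so they also satisfy the additional bound on $F(\theta_{k,i})$ assumed in [1].

### A. Sample-Dependent Weights

Take a complete graph with two normal agents and one Byzantine agent, which always sends the value $2$. Let $\ell_k(\theta;\xi)=\frac12(\theta-\xi)^2$, with independent samples uniform on $[-1,1]$. Assumptions 1–3 hold with $M=1/3$. Take $\alpha_i=2/(2+i)$, which satisfies (5), and start both normal agents at $0$.

Let each normal agent move to the centerpoint of its three estimates, which is their median. One Byzantine neighbor is within the bound $\lceil3/2\rceil-1$, so (4) holds for every realization.

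Suppose that both normal agents have the state $\theta_i\in[-1,1]$. Their estimates $(1-\alpha_i)\theta_i+\alpha_i\xi_k^i$ lie in $[-1,1]$ and are almost surely distinct. The median is the larger of the two, so both agents move to
$$\theta_{i+1}=(1-\alpha_i)\theta_i+\alpha_i\max\{\xi_1^i,\xi_2^i\}\in[-1,1].$$
The maximum has mean $1/3$, and $\alpha_0=1$. Hence $\mathbb E\theta_i=1/3$ for every $i\ge1$, and
$$\Delta_{k,i}\ge\tfrac12(\mathbb E\theta_i)^2=\tfrac1{18}\qquad\text{for all }i\ge1.$$

Thus (6) fails for every finite $\nu$, and resilient convergence fails as well. This disproves [1, Prop. 2], and it disproves [1, Th. 1 and Prop. 1] for sample-dependent weights. The step that breaks is [1, Eq. (11)], where the weights are taken outside the expectation.

### B. An Agent-Dependent Constant

The constant printed in [1] has $\Delta_{k,1}$ where (7) has $\max_l\Delta_{l,1}$. Take three normal agents on the path $1$–$2$–$3$, with exact gradients, so that $M=0$. Each agent averages uniformly over its neighborhood, and $\alpha_i=2/(4+i)$.

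From the states $(0,0,6)$ at time $0$, the states at time $1$ are $(0,1,3/2)$. The printed constant for agent 1 is therefore $0$. However, $\theta_{1,2}=3/10$, so $\Delta_{1,2}>0$. The bound with the printed constant thus fails even for fixed weights and no adversary.

## VII. Conclusion

For nonrandom weights and a common constant, the rate theorem of [1] follows from the convexity of one set and one chain of inequalities. For sample-dependent weights, the convex hull condition alone does not ensure convergence to the optimum, but damping the aggregation step recovers the $O(1/i)$ rate under the same assumptions. We have not shown that the damped rule improves on noncooperative SGD.
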